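# Temporal-Difference Learning for Elliptic Diffusions without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy evaluation for a uniformly elliptic diffusion on the torus, observed through independent transitions of very short duration. Existing rates for this problem depend on derivatives of the coefficients and of the stationary density. We remove these assumptions entirely. If the drift, the diffusion matrix and the reward are only bounded and measurable, averaged TD(0) with spline features learns the value function and its gradient at a polynomial rate. With the variance-reduction correction of Kobeissi and Bach, the number of samples does not grow as the time step vanishes. The proof rests on a regularity theorem for equations in non-divergence form: the value function is $C^{1,\alpha}$ in mean square under the stationary law. As a consequence, policy iteration with a TD(0) critic solves drift-control problems with polynomially many samples, for every discount rate. Finally, we show that sampling from the stationary law is essential. In dimension at least three, no estimator is uniformly consistent off-policy, however close to one the density ratio is assumed to be.

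## 1 Introduction

Temporal-difference learning (TD) [33] estimates the value of a policy from observed transitions. When these transitions come from a diffusion observed with time step $\Delta t$, the effective horizon is of order $1/\Delta t$, and the discrete-time guarantees [34] degenerate as $\Delta t\to0$. Kobeissi and Bach [16] corrected the temporal difference so that its variance stays bounded in this limit. They proved convergence to the TD fixed point of a given feature space, and proposed the method as a solver for elliptic equations in non-divergence form.

Their analysis needs smooth coefficients and a bound on $\nabla\ln m$, where $m$ is the stationary density. The later approximation theory [25, 23] makes assumptions of the same kind. Control problems do not provide this smoothness. A greedy policy over finitely many actions is discontinuous, and so is every coefficient on which it acts. We therefore ask whether ellipticity alone makes the value function learnable from infinitesimal transitions.

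Two facts suggest a negative answer in dimension $d\ge3$. First, solutions of uniformly elliptic equations can have arbitrarily small Hölder exponents [29], and their gradients admit no $L^1$ bound [20]. Second, two smooth diffusion matrices can be arbitrarily close in $L^1$ while the corresponding solutions stay far apart [27, 30]. An accurate estimate of the model thus need not give an accurate value function.

We prove that the answer is nevertheless positive, and that TD(0) achieves it. Both obstructions disappear when the states are sampled from $m$ and the error is measured under $m$.

### 1.1 Related literature

**Temporal-difference learning.** The role of the stationary law in the stability of linear TD goes back to [34], and the link with Dirichlet forms appears in [28]. Our treatment of the stochastic iteration is the usual expansion of the squared distance to a comparator, as in [5]. We use constant steps and averaging, as in [2, 16].

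**Continuous-time RL.** The closest works are [16], from which we take the algorithm and the energy identity, and those of Mou and Zhu [25] and Mou [23]. The latter two bound the $H^1(m)$ error of TD by the best approximation error. They assume bounded derivatives of the coefficients, a bound on $\nabla\ln m$, and inverse inequalities for the features. We keep only an assumption of the last type. A martingale view of policy evaluation is given in [14]. Finite-sample guarantees for control are obtained in [24, 37] under regularity conditions on the coefficients. These papers cover dependent data and model-free control, which we do not treat.

**Numerical methods in non-divergence form.** Finite element error estimates typically require the Cordes condition [32] or continuous coefficients [10]. Multiplying the equation by its invariant density is classical in homogenization [1], and was used in [21] to stabilize Galerkin methods for advection-diffusion.

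**Equations with measurable coefficients.** Our main tool is the Harnack inequality of Krylov and Safonov [19]. The doubling property of invariant densities is due to [4, 9], and energy estimates weighted by such densities are used in [8]. Almost-everywhere differentiability and $L^\varepsilon$ bounds on derivatives are known [26, 22]. Our regularity proof borrows the idea of touching a solution by a test function [6], and Widman's hole-filling trick [36].

### 1.2 Contributions

The main result is Theorem 4.2. After $k$ transitions, corrected TD(0) with spline features has a mean squared $H^1(m)$ error of at most
$$C\big(k^{-2\alpha/(d+4)}+\Delta t^{\alpha}\big).$$
Here $\alpha>0$ and $C$ involve no modulus of continuity of the coefficients. To our knowledge, even uniform consistency as $\Delta t\to0$ was not known on this class, for any estimator based on independent transitions. Standard model-free TD(0) obeys the same bound with $k\Delta t$ in place of $k$.

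The proof has two parts. Theorem 3.1 shows that the value function has $1+\alpha$ derivatives in $L^2(m)$. Theorem 4.1 is an oracle inequality for TD(0), which turns any regularity beyond one derivative into a rate.

Since no smoothness is needed, the result can be applied repeatedly to greedy policies. This gives a polynomial sample complexity for optimal control in Theorem 4.3.

We then prove two negative results. Theorem 4.4 shows that, for $d\ge3$, no algorithm has such a guarantee off-policy. Theorem 4.5 shows that TD with arbitrary features is not quasi-optimal under ellipticity alone.

## 2 Context

### 2.1 The continuous problem

The state space is $\Omega=\mathbb R^d/\mathbb Z^d$, and functions on $\Omega$ are identified with periodic functions. For $\rho>0$, the dynamics and the value function are
$$dX_t=b(X_t)\,dt+\sqrt{2a(X_t)}\,dW_t,\qquad V(x)=\mathbb E_x\int_0^\infty e^{-\rho t}r(X_t)\,dt. \tag{1}$$
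We write $Lv=\operatorname{tr}(aD^2v)+b\cdot\nabla v$ and $\mathcal L=\rho-L$, so that formally $\mathcal LV=r$.

- **H1** The functions $a,b,r$ are Borel on $\Omega$, $a$ is symmetric, and $K^{-1}I\le a\le KI$, $|b|\le K$, $|r|\le1$.
- **H2** The laws $(\mathbb P_x)_{x\in\mathbb R^d}$ are weak solutions of (1). They form a time-homogeneous Markov family that commutes with integer translations, and its semigroup $P_t$ preserves bounded continuous functions.

Assumption **H2** only specifies what is meant by the dynamics. Such a family always exists [3]. It is unique if $a$ is continuous, but not in general [27]. Our results hold for each such family.

Unless stated otherwise, $c,C>0$ depend only on $(d,K,\rho)$ and may change from line to line.

**Theorem 2.1** (Krylov–Safonov [19]; see [35, 17]). *For $A\ge1$ there is $C_A=C(d,K,A)$ such that, for every Borel $g\ge0$ on $\mathbb R^d$,*
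$$P_tg(y)\le C_A\,P_{2t}g(x)\qquad\text{if }0<t\le1,\ |x-y|\le A\sqrt t. \tag{2}$$
*Moreover, there is $\beta=\beta(d,K)\in(0,1)$ such that, for bounded Borel $g$, the function $P_tg$ is $\beta$-Hölder with constant $C\min(t,1)^{-\beta/2}\|g\|_\infty$.*

The cited estimates concern viscosity solutions of the Pucci extremal inequalities. By Itô's formula and the Markov property, $P_tg$ is such a solution when $g$ is continuous with compact support. Both conclusions are statements about the transition measures, so they extend to Borel $g$.

In particular, $V$ is $\beta$-Hölder with constant $C$. By (2), the process on $\Omega$ satisfies Doeblin's condition. It therefore has a unique stationary law $m$. Integrating (2) against $m$ gives, for periodic $g\ge0$,
$$c\,m(g)\le P_tg(x)\le C\,m(g),\qquad t\ge1,\ x\in\Omega. \tag{3}$$
The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(m)$, and $\|v\|_{H^j}^2=\sum_{i\le j}\|D^iv\|^2$.

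### 2.2 Assumption on the observations

- **H3** The observations $(X_i,X_i',r(X_i))_{i\ge0}$ are independent, and $(X_i,X_i')$ has the law of $(X_0,X_{\Delta t})$ under $\mathbb P_m$. The increment $X'_i-X_i$ is read in $\mathbb R^d$.

This is the observation model of [16] in which the data come from the continuous dynamics. The transitions are isolated, so Monte Carlo returns are not available.

### 2.3 Temporal differences with function approximation

For a function $v$, the standard and the corrected temporal differences [16] are
$$\widetilde\delta(v)=\frac{v(X)-e^{-\rho\Delta t}v(X')}{\Delta t}-r(X),\qquad \delta(v)=\widetilde\delta(v)+\frac{(X'-X-b(X)\Delta t)\cdot\nabla v(X)}{\Delta t}.$$
The first is model-free. The second uses $b$ but not $a$. With $v_\theta=\theta^\top\varphi$ and $\theta_0=0$, the corrected algorithm is
$$\theta_{i+1}=\theta_i-\gamma\,\delta_i(v_{\theta_i})\,\varphi(X_i),\qquad \bar v_k=\frac1k\sum_{i=0}^{k-1}v_{\theta_i}. \tag{TD0}$$
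The standard algorithm uses $\widetilde\delta_i$ instead of $\delta_i$. There is no projection and no regularization.

## 3 Small-scale behavior of the value function

### 3.1 Regularity under the stationary law

Under each $\mathbb P_x$, the processes
$$M_t=X_t-X_0-\int_0^tb(X_s)\,ds,\qquad N_t=V(X_t)-V(X_0)-\int_0^t(\rho V-r)(X_s)\,ds$$
are continuous square-integrable martingales.

**Theorem 3.1.** *Assume **H1** and **H2**. There exist $\alpha=\alpha(d,K)\in(0,1]$ and a vector field $Z$ with $\|Z\|\le C$ such that, for all $h>0$,*
$$\int_\Omega\ \sup_{|y-x|\le h}\big|V(y)-V(x)-Z(x)\cdot(y-x)\big|^2\,m(dx)\le Ch^{2+2\alpha}. \tag{4}$$
*Moreover, $N_t=\int_0^tZ(X_s)\cdot dM_s$ holds $\mathbb P_m$-almost surely.*

Dividing (4) by $h^2$ and summing over dyadic $h$ shows that $V$ is differentiable $m$-almost everywhere, with gradient $Z$. We write $\nabla V=Z$ from now on.

The idea of the proof is to regress $N_t$ on $M_t$, conditionally on $X_0$. By stationarity, the mean residual per unit time decreases when the time scale is refined. The decrease measures how much the regression slope changes between the two scales. A touching argument shows that a significant residual forces such a change. The residual must therefore decay geometrically.

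### 3.2 The energy identity

We set $\mathcal LV=r$ and extend $\mathcal L$ and $\nabla$ linearly to $C^2(\Omega)+\mathbb RV$.

**Lemma 3.2.** *For $w,w'\in C^2(\Omega)+\mathbb RV$,*
$$\langle w,\mathcal Lw'\rangle+\langle w',\mathcal Lw\rangle=2\rho\langle w,w'\rangle+2\langle a\nabla w,\nabla w'\rangle. \tag{5}$$
*In particular, $\langle w,\mathcal Lw\rangle\ge c_0\|w\|_{H^1}^2$ with $c_0=\min(\rho,K^{-1})$.*

Indeed, Theorem 3.1 gives $dw(X_t)=(\rho w-\mathcal Lw)(X_t)\,dt+\nabla w(X_t)\cdot dM_t$. It suffices to apply the product rule to $ww'$ and take expectations under $\mathbb P_m$.

## 4 Linear setting

### 4.1 Assumptions

- **H4** The feature vector $\varphi$ is $C^3$ and $|\varphi(x)|\le1$. For some $h\in(0,1]$ and all $\theta$,
$$\|v_\theta\|_{H^2}\le h^{-1}\|v_\theta\|_{H^1},\qquad \|v_\theta\|_{H^3}\le h^{-1}\|v_\theta\|_{H^2}.$$

The number $h$ is the resolution of the features. For our main example, let $\mathsf B$ be the $d$-fold tensor product of the centered cardinal B-spline of degree four. The *spline features of mesh $1/N$* are
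$$\varphi_i(x)=\sum_{j\in i+N\mathbb Z^d}\mathsf B(Nx-j),\qquad i\in\{0,\dots,N-1\}^d.$$
They do not depend on the model. We will see that they satisfy **H4** with $h=c/N$ for every model satisfying **H1** and **H2**.

### 4.2 Averaging method with constant learning step

Define the approximation error
$$\mathcal A(\theta)=\|V-v_\theta\|_{H^1}+h^{-1}\|V-v_\theta\|+h\big(1+\|v_\theta\|_{H^2}\big).$$

**Theorem 4.1.** *Assume **H1**–**H4**. There exist $c,C>0$ such that the following holds when $\Delta t\le ch^2$. For the corrected algorithm with $\gamma\le ch^2$, and for the standard algorithm with $\gamma\le ch^2\Delta t$,*
$$\mathbb E\|\bar v_k-V\|_{H^1}^2\le C\inf_\theta\Big(\mathcal A(\theta)^2+\frac{|\theta|^2}{\gamma k}\Big).$$

Combining this bound with Theorem 3.1 gives the main result.

**Theorem 4.2.** *Assume **H1**–**H3** and use the spline features of mesh $1/N$. There exist $c,C>0$ such that the following holds. Set*

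- *$\gamma=cN^{-2}$ and $n=k$ for the corrected algorithm;*
- *$\gamma=cN^{-2}\Delta t$ and $n=k\Delta t$ for the standard algorithm.*

*If $\Delta t\le cN^{-2}$, then*
$$\mathbb E\big[\|\bar v_k-V\|^2+\|\nabla\bar v_k-\nabla V\|^2\big]\le C\Big(N^{-2\alpha}+\frac{N^{d+2}}n\Big).$$
*In particular, if $n\ge1$, $\Delta t\le c$ and $N=\lfloor\min(n^{1/(d+4)},\sqrt{c/\Delta t})\rfloor$, then*
$$\mathbb E\|\bar v_k-V\|_{H^1}^2\le C\big(n^{-2\alpha/(d+4)}+\Delta t^\alpha\big). \tag{6}$$
*Moreover, the continuous-time TD fixed point, that is, the unique spline $v^*_N$ with $\langle\varphi_i,\mathcal Lv_N^*-r\rangle=0$ for all $i$, satisfies*
$$\|v_N^*-V\|_{H^1}\le CN^{-\alpha}. \tag{7}$$

The tuning does not require knowing $\alpha$. Estimate (7) is an algebraic rate for an $m$-weighted Galerkin method, valid for every uniformly elliptic equation in non-divergence form on the torus.

The two effective sample sizes reflect a real difference. If $b$ is unknown, consistency requires $k\Delta t\to\infty$. Indeed, for $a=I$, two constant drifts give observation laws at Kullback–Leibler distance $O(k\Delta t)$.

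### 4.3 From policy evaluation to control

Let $U$ be a finite set of actions. Let $b(x,u)$ and $r(x,u)$ be known Borel functions with $|b|\le K$ and $|r|\le1$. The matrix $a(x)$ satisfies **H1** and is unknown.

Fix a driftless family satisfying **H2**. For a Borel policy $\pi:\Omega\to U$, define the controlled dynamics from this family by Girsanov's theorem. Let $V^\pi$ be the corresponding value function, and $V^\star=\sup_\pi V^\pi$.

Start from any policy $\pi_0$. At round $j$, run corrected TD(0), tuned as in (6), on $k$ fresh stationary transitions of $\pi_j$. Call the output $\widehat v_j$, and set
$$\pi_{j+1}(x)\in\operatorname*{argmax}_{u\in U}\big\{r(x,u)+b(x,u)\cdot\nabla\widehat v_j(x)\big\},$$
with ties broken in a fixed order.

**Theorem 4.3.** *There exists $\kappa=\kappa(d,K)>0$ such that, for every $\rho>0$, all $J,k\ge1$ and all $\Delta t\le c$,*
$$\mathbb E\|V^\star-V^{\pi_J}\|_\infty\le C\Big(\frac1J+\frac1k+\Delta t\Big)^\kappa.$$

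An $\varepsilon$-optimal policy is thus obtained from $O(\varepsilon^{-2/\kappa})$ transitions, for any $\Delta t\le c\,\varepsilon^{1/\kappa}$. No realizability, completeness or concentrability condition is assumed.

### 4.4 Discussion on the assumptions

One might expect **H3** to be replaceable by a bound on the density ratio between $m$ and the sampling law. This is false, for every algorithm.

**Theorem 4.4.** *Let $d\ge3$ and $\rho>0$. There exist $K,c>0$ with the following property. For every $\varepsilon\in(0,\frac12]$ and $k\ge1$, there are a smooth probability density $\mu$, a smooth reward $r$, and smooth matrices $a_+,a_-$, satisfying **H1** with $b=0$, such that:*

1. *the stationary laws satisfy $(1-\varepsilon)\mu\le m_\pm\le(1+\varepsilon)\mu$;*
2. *for all small enough $\Delta t$, any estimator $\widehat V$ based on $k$ independent transitions started from $\mu$ satisfies*
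$$\max_\pm\ \mathbb E_\pm\|\widehat V-V_\pm\|_{L^2(m_\pm)}^2\ge c\,\varepsilon^2.$$

The lower bound does not depend on $k$, in contrast with (6). Discrete-time lower bounds under bounded concentrability are known for large unstructured state spaces [12]. Here the dimension is fixed and the value functions lie in a fixed Hölder ball.

One might also hope to bound the error of the TD fixed point by $C\inf_\theta\|V-v_\theta\|_{H^1}$ for arbitrary features. Such a bound holds when $a$ and $\ln m$ are uniformly Lipschitz. Ellipticity alone does not imply it.

**Theorem 4.5.** *Let $d=2$, $b=0$ and $r=\rho=1$, so that $V=1$. For every $\varepsilon\in(0,1)$, there are a smooth matrix $\frac15I\le a\le5I$ and two smooth features such that $\|\varphi_1-V\|_{H^1}\le\varepsilon$, while the continuous-time TD fixed point $v^*$ satisfies $\|v^*\|_{H^1}\le\varepsilon$.*

Some dependence on the features, such as the resolution $h$ in Theorem 4.1, is therefore necessary.

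## 5 Conclusion

Uniform ellipticity and on-policy sampling suffice to learn a continuous-time value function and its gradient at a polynomial rate. With the variance-reduction correction, the sample size is independent of the time step, and the guarantee extends to drift control. For $d\ge3$, uniform learnability is lost as soon as the sampling law may differ from the stationary law by any fixed factor.

The exponent $\alpha$ is built from Harnack constants and may be very small, and we do not claim that (6) is the minimax rate. The best exponent, other state spaces, and policy improvement with a controlled diffusion matrix are not addressed here.

# A Proof of the main results

We use without further mention the standard bound
$$\mathbb E_y\sup_{s\le t}\big(|X_s-y|^j+|M_s|^j\big)\le C_jt^{j/2},\qquad t\le1,\ j\ge1.$$
Balls $B(x,\ell)$ are closed.

## A.1 Proof of Theorem 3.1

Since $|\rho V-r|\le2$, any function of the form $u(y)=V(y)-p\cdot y+\text{const}$ satisfies
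$$\big|u(X_t)-u(X_0)-(N_t-p\cdot M_t)\big|\le C\,t\,(1+|p|),\qquad C=C(K). \tag{8}$$
For $t\in(0,1]$ and $p\in\mathbb R^d$, define
$$q_t(x,p)=t^{-1}\mathbb E_x|N_t-p\cdot M_t|^2,\qquad \Sigma_t(x)=t^{-1}\mathbb E_x[M_tM_t^\top]\ge2K^{-1}I.$$
Let $p_t(x)=\Sigma_t(x)^{-1}t^{-1}\mathbb E_x[N_tM_t]$ be the minimizer of $q_t(x,\cdot)$, and let $F_t(x)$ be the minimum. Then
$$q_t(x,p)\ge F_t(x)+2K^{-1}|p-p_t(x)|^2. \tag{9}$$
Set $F(t)=m(F_t)$. A number is called *dyadic* if it equals $2^{-j}$ for an integer $j\ge0$.

*First step: monotonicity.* Let $T=nt\le1$ with $n$ an integer. Orthogonality of martingale increments and the Markov property give
$$F_T(x)=\frac1n\sum_{j=0}^{n-1}\mathbb E_x\,q_t\big(X_{jt},p_T(x)\big).$$
We apply (9), integrate against $m$, and use stationarity:
$$F(T)-F(t)\ge\frac2{Kn}\sum_{j=0}^{n-1}\mathbb E_m\big|p_t(X_{jt})-p_T(X_0)\big|^2. \tag{10}$$
In the same way, $m(q_T(\cdot,0))=\mathbb E_mN_1^2\le C$ for dyadic $T$. By (9),
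$$F(T)+\|p_T\|^2\le C. \tag{11}$$

*Second step: local bounds.* In this step and the next, constants do not depend on $\rho$. Fix $x$ and $T\in(0,1]$, and put
$$\ell=\sqrt T,\quad p=p_T(x),\quad u(y)=V(y)-V(x)-p\cdot(y-x),\quad \omega=F_T(x)^{1/2}+\ell(1+|p|).$$
We claim that, for some $C_0=C_0(d,K)$,
$$\mathbb E_y\,u(X_\tau)^2\le C_0^2\ell^2\omega^2\qquad\text{for }y\in B(x,4\ell),\ 0\le\tau\le T/2. \tag{12}$$
By (8), $\mathbb E_xu(X_T)^2\le C\ell^2\omega^2$. Harnack's inequality (2) then gives (12) for $\tau=T/2$. For smaller $\tau$, (8) shows that $u(X_\tau)$ differs from $\mathbb E_y[u(X_{T/2})\mid\mathcal F_\tau]$ by at most $C\ell\omega$, and Jensen's inequality concludes. The case $\tau=0$ reads $|u|\le C_0\ell\omega$ on $B(x,4\ell)$.

We also need a tail estimate. Suppose that $g\ge0$ satisfies $\mathbb E_yg(X_\tau)\le G$ for all $y\in B(z,\ell)$ and $0\le\tau\le T/2$. Starting from $z$, the process reaches the boundary of this ball before time $\tau$ with probability at most $C(\tau/T)^2$. The strong Markov property at that time yields
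$$\mathbb E_z\big[g(X_\tau)\mathbf 1_{|X_\tau-z|>\ell}\big]\le C(\tau/T)^2G,\qquad\tau\le T/2. \tag{13}$$

*Third step: oscillation forces a change of slope.* Let $S=\max_{B(x,\ell)}|u|$. We prove that, for each $\eta\in(0,1)$ and each integer $n\ge n_0(d,K,\eta)$, with $t=T/n$,
$$S\le\eta\ell\omega+C_{\eta,n}\,\ell\,D,\qquad\text{where }D^2=\mathbb E_x|p_t(X_{T/2})-p|^2. \tag{14}$$

We may assume $S>\eta\ell\omega$. Since $u(x)=0$, there are $z_0,z_1\in B(x,\ell)$, one of them equal to $x$, with $u(z_0)-u(z_1)=S$. Define
$$\psi(y)=\frac S2\,\frac{|y-z_0|^2}{\ell^2}+3C_0\ell\omega\Big(\frac{|y-z_0|}\ell-1\Big)_+^2.$$
Its gradient is $C\omega/\ell$-Lipschitz, because $S\le C_0\ell\omega$.

Let $x_0$ minimize $u+\psi$ on $B(z_0,3\ell)\subset B(x,4\ell)$. Comparing with $z_1$ gives
$$u(x_0)\le(u+\psi)(x_0)\le u(z_0)-S/2<C_0\ell\omega. \tag{15}$$
Where $|y-z_0|\ge2\ell$, we have $u+\psi\ge2C_0\ell\omega$. Hence $|x_0-z_0|<2\ell$. The vector $\xi=-\nabla\psi(x_0)$ satisfies
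$$S|x_0-z_0|/\ell^2\le|\xi|\le C\omega. \tag{16}$$
By minimality of $x_0$, for a suitable $C_1=C_1(d,K)$, the function
$$Y(y)=u(y)-u(x_0)-\xi\cdot(y-x_0)+C_1\frac\omega\ell|y-x_0|^2$$
is nonnegative on $B(x_0,\ell)$ and vanishes at $x_0$.

Note that $1+|p|+|\xi|\le C\omega/\ell$. For $y\in B(x_0,\ell)$ and $\tau\le T/2$, (12) and (8) therefore give
$$\mathbb E_yY(X_\tau)^2\le C\ell^2\omega^2,\qquad|\mathbb E_yY(X_\tau)-Y(y)|\le C\tau\omega/\ell. \tag{17}$$
The negative part of $Y$ vanishes on $B(x_0,\ell)$. Writing $|Y|=Y+2Y_-$ and using (13) and (17), we obtain $\mathbb E_{x_0}|Y(X_\tau)|\le C\tau\omega/\ell$ for $\tau\le T/2$. Then (2) gives
$$\mathbb E_y|Y(X_\tau)|\le C\tau\omega/\ell\qquad\text{if }\tau\le T/4,\ |y-x_0|\le\sqrt\tau. \tag{18}$$

We use (18) twice. First, take $\tau=|y-x_0|^2$. Together with (17), this gives $|Y(y)|\le C(\omega/\ell)|y-x_0|^2$ on $B(x_0,\ell/2)$. Hence
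$$|u(y)-u(x_0)|\le C\omega|y-x_0|$$
on that ball. The same bound holds on the rest of $B(x,4\ell)$, since $|u|\le C_0\ell\omega$ there. Taking $y=z_0$ and using (15), we get $|x_0-z_0|\ge cS/\omega\ge c\eta\ell$. By (16),
$$|\xi|\ge c\eta S/\ell\ge c\eta^2\omega. \tag{19}$$

Second, let $n\ge4$ and $y\in B(x_0,\sqrt t)$. By (8), under $\mathbb P_y$,
$$N_t-(p+\xi)\cdot M_t=Y(X_t)-Y(y)+R,\qquad(\mathbb E_yR^2)^{1/2}\le Ct\omega/\ell.$$
Multiply by $M_t$, which is centered, and take expectations. This gives
$$t\,\big|\Sigma_t(y)(p_t(y)-p-\xi)\big|\le\mathbb E_y|Y(X_t)||M_t|+Ct\omega n^{-1/2}.$$
By Hölder's inequality, (18) and (17),
$$\mathbb E_y|Y(X_t)||M_t|\le\big(\mathbb E_y|Y(X_t)|\big)^{3/4}\big(\mathbb E_yY(X_t)^2\big)^{1/8}\big(\mathbb E_y|M_t|^8\big)^{1/8}\le Ct\omega n^{-1/4}.$$
Thus $|p_t(y)-p-\xi|\le C\omega n^{-1/4}$. For $n\ge n_0(d,K,\eta)$, (19) now implies
$$|p_t(y)-p|\ge|\xi|/2\ge c\eta S/\ell\qquad\text{on }B(x_0,\sqrt t).$$
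By Lemma B.1, $\mathbb P_x(X_{T/2}\in B(x_0,\sqrt t))\ge c_n>0$. This proves (14).

*Fourth step: decay of the residual.* Let $\eta\le\frac12$ and $T$ be dyadic, and put $s=\eta T$. By (8), and by (13) with $g=u^2$,
$$F_s(x)\le q_s(x,p)\le\frac2s\,\mathbb E_xu(X_s)^2+C\eta\omega^2\le\frac{2S^2}{\eta T}+C\eta\omega^2.$$
Inserting (14), we find
$$F_{\eta T}(x)\le C_2\eta\,\omega^2+C_{\eta,n}D^2,\qquad C_2=C_2(d,K).$$
Fix $\eta$ with $2C_2\eta\le\frac12$. Then fix a power of two $n\ge\max(n_0,4,1/\eta)$.

We integrate the last inequality against $m(dx)$. By (11), $m(\omega^2)\le2F(T)+CT$. The term $j=n/2$ of (10) bounds $m(D^2)$. Also by (10), $F(T/n)\le F(\eta T)$. Therefore
$$F(T/n)\le\tfrac12F(T)+C_3\big(F(T)-F(T/n)\big)+CT,\qquad C_3=C_3(d,K).$$
This gives $F(T/n)\le\lambda F(T)+CT$, with $\lambda=(C_3+\frac12)/(C_3+1)<1$. Choose $\alpha\in(0,1]$ with $n^{-\alpha}>\lambda$. Iteration yields $F(n^{-j})\le Cn^{-j\alpha}$. By monotonicity,
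$$F(T)\le CT^\alpha\qquad\text{for all dyadic }T. \tag{20}$$

*Fifth step: conclusion.* Taking $n=2$ and $j=0$ in (10) gives $\|p_{T/2}-p_T\|^2\le CT^\alpha$. Hence $p_T$ converges in $L^2(m)$, along dyadic $T\to0$, to some $Z$ with $\|Z\|\le C$ and $\|p_T-Z\|^2\le CT^\alpha$.

For $h\le1$, let $T$ be the smallest dyadic number with $T\ge h^2$. By (12), the supremum in (4) is at most $CT(\omega^2+|p_T(x)-Z(x)|^2)$. Its integral is at most $CT^{1+\alpha}$, which proves (4). For $h>1$, (4) follows from the bounds on $\|V\|_\infty$ and $\|Z\|$.

Finally, $E_t=N_t-\int_0^tZ(X_s)\cdot dM_s$ is a continuous square-integrable $\mathbb P_m$-martingale with stationary increments. For dyadic $t$,
$$\mathbb E_mE_1^2=t^{-1}\mathbb E_mE_t^2\le2F(t)+\frac{4K}t\int_0^t\mathbb E_m|p_t(X_0)-Z(X_s)|^2\,ds.$$
By stationarity and density of continuous functions in $L^2(m)$, $\mathbb E_m|Z(X_s)-Z(X_0)|^2\to0$ as $s\to0$. The right-hand side thus tends to zero, and $E$ vanishes identically. □

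## A.2 Proof of Theorem 4.1

Let $e,v$ belong to the span of the features, and write $t=\Delta t\le h^2$.

*First step: continuity at resolution $h$.* By (5) and **H4**, for $w\in C^2(\Omega)+\mathbb RV$,
$$|\langle e,\mathcal Lw\rangle|\le\|w\|\|\mathcal Le\|+C\|w\|_{H^1}\|e\|_{H^1}\le C\|e\|_{H^1}\big(\|w\|_{H^1}+h^{-1}\|w\|\big). \tag{21}$$

*Second step: moments of the temporal differences.* Itô's formula, stationarity and **H4** give, for $s\le h^2$,
$$\mathbb E_m|v(X_s)-v(X_0)|^2\le Cs\|v\|_{H^1}^2,\qquad\mathbb E_m|\nabla v(X_s)-\nabla v(X_0)|^2\le Cs\|v\|_{H^2}^2. \tag{22}$$
Put $\rho_t=(1-e^{-\rho t})/t$. Itô's formula also gives
$$\begin{aligned}\delta(v)={}&\rho_tv(X_t)-r(X_0)-\frac1t\int_0^tLv(X_s)\,ds+\frac1t\int_0^t\big(b(X_s)-b(X_0)\big)\cdot\nabla v(X_0)\,ds\\&-\frac1t\int_0^t\big(\nabla v(X_s)-\nabla v(X_0)\big)\cdot dM_s.\end{aligned}$$
For $\widetilde\delta(v)$, the term containing $b(X_s)-b(X_0)$ is absent, and the last integrand is $\nabla v(X_s)$. Consequently,
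$$\mathbb E\,\delta(v)^2\le C(1+\|v\|_{H^2}^2),\qquad\mathbb E\,\widetilde\delta(v)^2\le C(1+\|v\|_{H^2}^2+t^{-1}\|v\|_{H^1}^2). \tag{23}$$

To bound the bias, we use stationarity to move each time increment from a rough factor to a smooth one:
$$\mathbb E[e(X_0)Lv(X_s)]-\langle e,Lv\rangle=\mathbb E\big[(e(X_0)-e(X_s))Lv(X_s)\big],$$
$$\mathbb E\big[(e\nabla v)(X_0)\cdot(b(X_s)-b(X_0))\big]=\mathbb E\big[\big((e\nabla v)(X_0)-(e\nabla v)(X_s)\big)\cdot b(X_s)\big].$$
By (22) and Cauchy–Schwarz, both expressions are at most $C\sqrt s\,\|e\|_{H^1}\|v\|_{H^2}$ in absolute value. The same bound, with $s=t$, holds for $\rho_t\mathbb E[e(X_0)v(X_t)]-\rho\langle e,v\rangle$. The stochastic integral is centered given $X_0$. Hence, for $\delta$ and for $\widetilde\delta$,
$$\big|\mathbb E[e(X_0)\delta(v)]-\langle e,\mathcal Lv-r\rangle\big|\le C\sqrt t\,\|e\|_{H^1}\|v\|_{H^2}. \tag{24}$$

*Third step: the iteration.* Fix $\theta$, and put $\mathcal A=\mathcal A(\theta)$, $e_i=v_{\theta_i}-v_\theta$ and $x_i=\|e_i\|_{H^1}$. Then $\mathcal A\ge h$, and
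$$\|v_{\theta_i}\|_{H^2}\le h^{-1}(x_i+\mathcal A),\qquad\|v_{\theta_i}\|_{H^1}\le x_i+\mathcal A+C.$$
Let $c$ be the constant of the statement. For either algorithm, Lemma 3.2, (21) and (24) give
$$\mathbb E[e_i(X_i)\delta_i\mid\theta_i]\ge c_0x_i^2-Cx_i\mathcal A-C\sqrt c\,x_i(x_i+\mathcal A).$$
The bounds (23) and the condition on $\gamma$ give $\gamma\,\mathbb E[\delta_i^2\mid\theta_i]\le Cc\,(x_i^2+\mathcal A^2)$. Since $|\varphi|\le1$,
$$|\theta_{i+1}-\theta|^2\le|\theta_i-\theta|^2-2\gamma\,e_i(X_i)\delta_i+\gamma^2\delta_i^2.$$
For $c$ small enough, Young's inequality yields
$$\mathbb E|\theta_{i+1}-\theta|^2\le\mathbb E|\theta_i-\theta|^2-\gamma c_0\,\mathbb Ex_i^2+C\gamma\mathcal A^2.$$
We sum over $i<k$, and conclude by convexity and the bound $\|v_\theta-V\|_{H^1}\le\mathcal A$. □

## A.3 Proof of Theorem 4.2

The function $\mathsf B$ is $C^3$, nonnegative and supported in $[-\frac52,\frac52]^d$. It reproduces affine functions: $\sum_jA(j)\mathsf B(\cdot-j)=A$ for affine $A$. In particular, $|\varphi|\le\sum_i\varphi_i=1$.

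*First step: verification of **H4**.* Let $Q$ be a half-open cell of the knot grid, and $P$ a polynomial of degree at most four in each variable. Then $\sup_Q|\nabla P|\le CN\sup_Q|P|$. Hence $|P|\ge\frac12\sup_Q|P|$ on a ball of radius $c/N$ contained in $Q$. By Lemma B.1, this ball has mass at least $c\,m(Q)$. Therefore
$$\int_Q|\nabla P|^2\,dm\le CN^2\int_QP^2\,dm.$$
Applying this to the derivatives of $v_\theta$ and summing over the cells gives **H4** with $h=c/N$.

*Second step: approximation.* Let $\theta$ have coordinates $V(i/N)$, so that $|\theta|^2\le CN^d$. Put $A_x(y)=V(x)+\nabla V(x)\cdot(y-x)$. Then
$$v_\theta(y)-A_x(y)=\sum_{j\in\mathbb Z^d}(V-A_x)(j/N)\,\mathsf B(Ny-j).$$
Differentiating $l\le2$ times at $y=x$ gives
$$|D^l(v_\theta-A_x)(x)|\le CN^l\sup_{|y-x|\le3\sqrt d/N}|V(y)-A_x(y)|.$$
By (4),
$$\|V-v_\theta\|\le CN^{-1-\alpha},\qquad\|\nabla V-\nabla v_\theta\|\le CN^{-\alpha},\qquad\|D^2v_\theta\|\le CN^{1-\alpha}.$$
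Thus $\mathcal A(\theta)\le CN^{-\alpha}$. Theorem 4.1 gives the first bound, and (6) follows from the choice of $N$.

*Third step: the fixed point.* By Lemma 3.2, and since $m$ has full support, $v_N^*$ exists and is unique. For $e=v_N^*-v_\theta$, (21) gives
$$c_0\|e\|_{H^1}^2\le\langle e,\mathcal Le\rangle=\langle e,\mathcal L(V-v_\theta)\rangle\le C\|e\|_{H^1}\mathcal A(\theta).$$
This proves (7). □

## A.4 Proof of Theorem 4.3

The argument follows the performance-difference approach of [15, 31]. The index $0$ refers to the driftless dynamics.

Each policy defines a family satisfying **H2**. Only the continuity requirement needs proof. Girsanov's theorem gives $\|P_s^\pi g-P_s^0g\|_\infty\le C\sqrt s\,\|g\|_\infty$. So $P_t^\pi g$ is the uniform limit, as $s\to0$, of the functions $P_s^0P_{t-s}^\pi g$, which are continuous by Theorem 2.1.

*First step: comparison of measures.* Let $m_\pi$ be the stationary law of $\pi$, and let
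$$\nu_\pi(g)=\int_0^\infty e^{-\rho t}\,m_0(P_t^\pi g)\,dt.$$
For any two measures $\mu,\mu'$ among $m_0$, the $m_\pi$ and the $\nu_\pi$, we claim that
$$\mu(g)\le C_p\,\mu'(g^p)^{1/p},\qquad g\ge0,\ p>1. \tag{25}$$
For $t\le1$, Girsanov's theorem and Hölder's inequality give $P_t^\pi g\le C_p(P_t^{\pi'}g^p)^{1/p}$, where either dynamics may be the driftless one. With (3), this proves (25) for stationary laws. Splitting the time integral at $t=1$ then gives $\nu_\pi(g)\le C_p\,m_0(g^p)^{1/p}$. Also, $\nu_\pi\ge c\,m_\pi$ by (3). Composing these bounds, with $\sqrt p$ in place of $p$, proves (25).

*Second step: performance difference.* Define the advantage function
$$A_\pi(x,u)=r(x,u)-r(x,\pi(x))+\big(b(x,u)-b(x,\pi(x))\big)\cdot\nabla V^\pi(x).$$
By (25) and Girsanov's theorem, $\mathbb P_{m_0}^{\pi'}$ and $\mathbb P_{m_\pi}^\pi$ are equivalent on bounded time intervals. Theorem 3.1 therefore gives, under $\mathbb P_{m_0}^{\pi'}$,
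$$dV^\pi(X_t)=\big[\rho V^\pi-r(\cdot,\pi')+A_\pi(\cdot,\pi')\big](X_t)\,dt+\nabla V^\pi(X_t)\cdot dM_t^{\pi'}. \tag{26}$$
The drift is integrable by (25), and $V^\pi$ is bounded. The local martingale is thus dominated on bounded intervals, and is a true martingale. Discounting and taking expectations,
$$m_0(V^{\pi'}-V^\pi)=\nu_{\pi'}\big(A_\pi(\cdot,\pi')\big). \tag{27}$$

We also have $m_0(V^\star)=\sup_\pi m_0(V^\pi)$. To see this, let $\pi''$ equal $\pi$ on $\{V^\pi>V^{\pi'}\}$ and $\pi'$ elsewhere, and let $w=\max(V^\pi,V^{\pi'})$. By (26) and Tanaka's formula,
$$e^{-\rho t}w(X_t)+\int_0^te^{-\rho s}r(X_s,\pi''(X_s))\,ds$$
is a bounded submartingale under $\mathbb P_{m_0}^{\pi''}$. Hence $V^{\pi''}\ge w$, first $m_0$-almost everywhere and then everywhere by continuity. Since the $V^\pi$ are equicontinuous, $V^\star$ is a uniform limit of finite maxima of them, and the assertion follows.

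*Third step: progress in one round.* Write $V_j=V^{\pi_j}$ and $\nu=\nu_{\pi_{j+1}}$, and set
$$\Gamma_j=m_0(V^\star-V_j),\qquad G_j=\max_uA_{\pi_j}(\cdot,u)\ge0,\qquad\varepsilon_j=\|\nabla\widehat v_j-\nabla V_j\|_{L^2(m_{\pi_j})}.$$
The greedy rule gives $A_{\pi_j}(\cdot,\pi_{j+1})\ge G_j-2K|\nabla\widehat v_j-\nabla V_j|$. By (27) and (25),
$$\Gamma_j-\Gamma_{j+1}\ge\nu(G_j)-C\varepsilon_j.$$
Theorem 3.1 gives $m_{\pi_j}(G_j^2)\le C$, so $\nu(G_j^{3/2})\le C$ by (25). Then (27), (25) and Hölder's inequality yield
$$\Gamma_j\le\sup_\pi\nu_\pi(G_j)\le C\nu(G_j^{6/5})^{5/6}\le C\nu(G_j)^{1/2}\nu(G_j^{3/2})^{1/3}\le C\nu(G_j)^{1/2}.$$

Let $\varepsilon^2=k^{-2\alpha/(d+4)}+\Delta t^\alpha$. Applying (6) conditionally on $\pi_j$, we find that $g_j=\mathbb E\Gamma_j\in[0,2/\rho]$ satisfies
$$g_{j+1}\le g_j-cg_j^2+C\varepsilon.$$
Decrease $c$ so that $s\mapsto s-cs^2$ is increasing on $[0,2/\rho]$. Then $y_j=(g_j-\sqrt{C\varepsilon/c})_+$ satisfies $y_{j+1}\le y_j-cy_j^2$. This gives $y_J\le1/(cJ)$, hence
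$$\mathbb E\Gamma_J\le C(J^{-1}+\sqrt\varepsilon).$$

Finally, $f=V^\star-V_J$ is nonnegative and $\beta$-Hölder with constant $C$. It exceeds $\frac12\|f\|_\infty$ on a ball of radius $c\|f\|_\infty^{1/\beta}$. Lemma B.1 gives $\Gamma_J\ge c\|f\|_\infty^{1+d_0/\beta}$, and Jensen's inequality concludes. □

## A.5 Proof of Theorem 4.4

We use the following theorem of Nadirashvili [27]; see also [30].

*For $d\ge3$, there are two sequences of smooth matrix fields on the closed unit ball, with common ellipticity bounds and the same almost-everywhere limit, and a continuous boundary datum, such that the solutions of the homogeneous Dirichlet problems converge to different limits along the two sequences.*

*First step: two stationary laws for one matrix.* Shrink the ball into the unit cell. Extend the matrices periodically, interpolating to the identity in a shell of vanishing width outside the ball. Let $a$ be their common limit.

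By Theorem 2.1 and tightness, the two sequences of driftless diffusions converge in law, along subsequences, to Feller families. By Krylov's estimate [18, Chapter 2], both limits are weak solutions for $a$, so both satisfy **H2**. The exit position from the ball is almost surely a continuous functional of a nondegenerate path. The two limits therefore have different exit distributions.

Their stationary laws $m^0$ and $m^1$ must differ. Otherwise the fixed points $v_N^*$, which depend only on $(a,r,\rho,m)$, would agree. By (7) and continuity, the value functions would then agree for all $r$ and $\rho$, and the two processes would coincide.

*Second step: two smooth models.* Put
$$\bar\mu=\tfrac12(m^0+m^1),\qquad\bar m_\pm=\bar\mu\pm\tfrac\varepsilon2(m^1-m^0).$$
These are probability measures, and $(1-\varepsilon)\bar\mu\le\bar m_\pm\le(1+\varepsilon)\bar\mu$. They satisfy $\int\operatorname{tr}(aD^2g)\,d\bar m_\pm=0$ for all smooth $g$. With $G_s$ the heat kernel on $\Omega$, we regularize as in [11]:
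$$\mu=\bar\mu*G_s,\qquad m_\pm=\bar m_\pm*G_s,\qquad a_\pm=\frac{(a\,\bar m_\pm)*G_s}{m_\pm}.$$
The matrices $a_\pm$ are smooth and have the ellipticity bounds of $a$. Since $\int\operatorname{tr}(a_\pm D^2g)\,dm_\pm=0$ for smooth $g$, their stationary laws are $m_\pm$. Convolution preserves the ratio bounds, which proves item 1.

For every continuous matrix field $\widetilde a$,
$$\int|a_\pm-\widetilde a|\,dm_\pm\le\iint|a(y)-\widetilde a(x)|\,G_s(x-y)\,\bar m_\pm(dy)\,dx\ \xrightarrow[s\to0]{}\ \int|a-\widetilde a|\,d\bar m_\pm.$$
Continuous fields are dense in $L^1(\bar\mu)$, and $\mu\le2m_\pm$. Hence
$$\int|a_+-a_-|\,d\mu\to0\qquad\text{as }s\to0. \tag{28}$$

*Third step: the values are separated.* Fix a smooth $g$ with $m^0(g)\ne m^1(g)$. Let $z$ solve $-L_+z=g-m_+(g)$, as in Lemma B.2. Set
$$r=\rho z+g-m_+(g),$$
so that $V_+=z$. After multiplying $g$ by a constant independent of $s$ and $\varepsilon$, we have $|r|\le1$. Since $\rho\,m_-(V_-)=m_-(r)$,
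$$\rho\,m_-(V_--V_+)=m_-(g)-m_+(g)\ \xrightarrow[s\to0]{}\ \varepsilon\big(m^0(g)-m^1(g)\big).$$
Thus $\|V_+-V_-\|_{L^2(\mu)}\ge c\varepsilon$ for small $s$.

*Fourth step: the observations are not separated.* Fix $s$. By the parametrix expansion [13, Chapter 1] and Scheffé's lemma, the law of $(X_{\Delta t}-x)/\sqrt{\Delta t}$ under $\mathbb P_x^\pm$ converges in total variation to $\mathcal N(0,2a_\pm(x))$. These two Gaussian laws are at distance at most $C|a_+(x)-a_-(x)|$.

As $\Delta t\to0$, the upper limit of the total variation distance between the two laws of the $k$ observations is therefore at most $Ck\int|a_+-a_-|\,d\mu$. By (28), this is below $\frac14$ for small $s$. Le Cam's two-point inequality and the bound $m_\pm\ge\mu/2$ give item 2. □

## A.6 Proof of Theorem 4.5

Fix a small $\eta>0$. Choose a smooth periodic function $u_0(x_1)$ with values in $[0,1]$, equal to $0$ on $[0,\frac15]$ and to $1$ on $[\frac12,\frac7{10}]$. We require $|u_0'|\le4$, and $u_0'\in\{0,\pm4\}$ outside intervals of arbitrarily small total length.

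Apply Lemma B.3 in the two strips where $u_0'=\pm4$. This gives a smooth field $\mathsf s=I+\mathsf T\zeta$ with values in $\mathcal C$, and a smooth function $u$ with $|u|\le2$, such that
$$\int_\Omega\nabla u^\top\mathsf s\,\nabla u\,dx\le\eta.$$
On the two plateaus, $\mathsf s=I$ and $u=u_0$.

Put $a=\mathsf s/\sqrt{\det\mathsf s}$, so that $\frac15I\le a\le5I$ and $2\le\operatorname{tr}a\le5$. Since $\sum_{ij}\partial_i\partial_j\mathsf s_{ij}=0$, the stationary density is proportional to $\sqrt{\det\mathsf s}$. Its normalizing constant lies in $[\frac25,1]$, because $\int\operatorname{tr}\mathsf s=2$. Hence
$$\operatorname{Var}_m(u)\ge\tfrac1{10},\qquad\|\nabla u\|^2\le C\eta.$$
Let $-Lz=u-m(u)$. By Lemma B.2 and (5), $\|z\|_{H^1}\le C$.

Now replace $a,u,z$ by $a(j\,\cdot),u(j\,\cdot),z(j\,\cdot)$, for an integer $j\ge\eta^{-1/2}$. In the rescaled model,
$$\|u\|_{H^1}\le Cj\sqrt\eta,\qquad\|z\|_{H^1}\le Cj,\qquad\langle u,\mathcal Lz\rangle\ge j^2/10-C.$$
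Take $\varphi_1=1+\varepsilon z/\|z\|_{H^1}$ and $\varphi_2=u/\|u\|_{H^1}$. The fixed point solves $H\theta^*=m(\varphi)$, where $H_{il}=\langle\varphi_i,\mathcal L\varphi_l\rangle$. By (5), the symmetric part of $H$ is bounded independently of $\eta$. On the other hand, $H_{21}\ge c\,\varepsilon\eta^{-1/2}-C$. Since $H$ is a $2\times2$ matrix, $H^{-1}\to0$ as $\eta\to0$. Therefore $\|v^*\|_{H^1}\to0$. □

# B Technical lemmas

## B.1 Consequences of Harnack's inequality

**Lemma B.1.** *For $A\ge1$ and $\epsilon\in(0,1]$, there is $c=c(d,K,A,\epsilon)>0$ such that*
$$\mathbb P_x\big(X_t\in B(y,\epsilon\sqrt t)\big)\ge c\qquad\text{if }t\le1,\ |x-y|\le A\sqrt t.$$
*Consequently, for balls of $\Omega$ and $\ell\le1$, we have $m(B(y,\epsilon\ell))\ge c\,m(B(y,A\ell))$. Moreover, $m(B(y,\ell))\ge c\,\ell^{d_0}$ for some $d_0=d_0(d,K)$.*

*Proof.* By Chebyshev's inequality, there is an integer $j=j(d,K,\epsilon)\ge1$ with $\mathbb P_y(X_{2^{-j}t}\in B(y,\epsilon\sqrt t))\ge\frac12$. Apply (2) $j$ times, moving the starting point from $y$ to $x$ at the last application. This proves the first bound. The second follows by taking $t=\ell^2$ and integrating against $m(dx)$. The third follows by iterating the second. □

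**Lemma B.2.** *Assume **H1**, with $a$ smooth and $b=0$. For smooth periodic $g$, there is a smooth periodic $z$ with $-Lz=g-m(g)$ and $\|z\|_\infty\le C(d,K)\|g\|_\infty$.*

*Proof.* By (3), $\|P_tg-m(g)\|_\infty\le Ce^{-ct}\|g\|_\infty$. Take $z=\int_0^\infty(P_tg-m(g))\,dt$, which is smooth by elliptic regularity. □

## B.2 A lamination lemma

Let $\mathcal C$ be the open convex cone of positive definite $2\times2$ matrices with condition number less than $18$. For $\zeta:\mathbb R^2\to\mathbb R^2$, put
$$\mathsf T\zeta=\begin{pmatrix}\partial_2\zeta_2&-\frac12(\partial_1\zeta_2+\partial_2\zeta_1)\\-\frac12(\partial_1\zeta_2+\partial_2\zeta_1)&\partial_1\zeta_1\end{pmatrix}.$$
Then $\sum_{ij}\partial_i\partial_j(\mathsf T\zeta)_{ij}=0$. For a bounded open set $O$, $\mathsf s\in\mathcal C$ and $p\in\mathbb R^2$, define
$$\mathcal W(\mathsf s,p)=\inf\ \frac1{|O|}\int_O(p+\nabla w)^\top(\mathsf s+\mathsf T\zeta)(p+\nabla w)\,dx.$$
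The infimum is over $(\zeta,w)\in C_c^\infty(O;\mathbb R^3)$ such that $\mathsf s+\mathsf T\zeta\in\mathcal C$ everywhere.

**Lemma B.3.** *For all $p$, $\mathcal W(I,p)=0$.*

*Proof.* Any bounded open set can be filled, up to arbitrarily small measure, with finitely many disjoint rescaled copies of any other. Hence $\mathcal W$ does not depend on $O$. Rotation covariance and homogeneity then give $\mathcal W(\lambda I,p)=\lambda|p|^2\mathcal W_0$, for some $\mathcal W_0\in[0,1]$. Also, $\mathcal W(\mathsf s,0)=0$.

Let $\mathsf n$ be a unit vector, $q$ a multiple of $\mathsf n$, and $\tau$ a symmetric matrix with $\mathsf n^\top\tau\mathsf n=0$ and $\mathsf s\pm\tau\in\mathcal C$. Then
$$\mathcal W(\mathsf s,p)\le\tfrac12\mathcal W(\mathsf s+\tau,p+q)+\tfrac12\mathcal W(\mathsf s-\tau,p-q). \tag{29}$$
This is the usual lamination inequality [7], and we recall its proof. There is a vector $\mathsf c$ such that $\mathsf T(\mathsf c\,f(\mathsf n\cdot x))=f'(\mathsf n\cdot x)\,\tau$ for every smooth $f$. Take
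$$(\zeta,w)=j^{-1}\chi(x)\,f(j\,\mathsf n\cdot x)\,(\mathsf c,\ q\cdot\mathsf n).$$
Here $0\le\chi\le1$ is a cutoff equal to one on most of $O$. The function $f$ is smooth and periodic, $|f'|\le1$, and $f'$ takes each value $\pm1$ on almost half of a period. For large $j$, the pair $(\mathsf s+\mathsf T\zeta,p+\nabla w)$ stays within $O(1/j)$ of the segment joining the points $(\mathsf s\pm\tau,p\pm q)$, so it is admissible. It equals each endpoint on an open set of relative measure close to $\frac12$. Inserting nearly optimal perturbations in these two sets proves (29).

Apply (29) to $(I,e_2)$, with $\mathsf n=e_1$, $q=-e_1$ and $\tau=\frac45(e_1e_2^\top+e_2e_1^\top)$. In each resulting pair $(\mathsf s_\pm,p_\pm)$, we have $|p_\pm|^2=2$. The vector $p_\pm$ is an eigenvector of $\mathsf s_\pm$ with eigenvalue $\frac15$, and the other eigenvalue is $\frac95$.

Apply (29) to each of these pairs, with $\mathsf n=p_\pm/\sqrt2$, $q=p_\pm$ and $\tau=-\frac85\,\mathsf n^\perp(\mathsf n^\perp)^\top$. One endpoint is $(\frac15I,2p_\pm)$. The other has zero gradient and a matrix with eigenvalues $\frac15$ and $\frac{17}5$, which lies in $\mathcal C$. Therefore
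$$\mathcal W_0\le\tfrac12\cdot\tfrac15\cdot8\,\mathcal W_0=\tfrac45\,\mathcal W_0,$$
and $\mathcal W_0=0$. □
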